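# MARS-C: When Variance Reduction Meets Sard's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yuan and Gu proved that MARS-M, a variance-reduced version of Muon, drives the average gradient norm to zero at the rate $\tilde O(T^{-1/3})$. We introduce MARS-C, which runs the same recursion with a closed-loop schedule and centered clipping. Under the same two assumptions, we bound the average gradient norm by the covering numbers of the near-critical values of the objective. The bound is $O((\log T/T)^{1/3})$ in the worst case. For every real-analytic or definable objective with a bounded initial sublevel set, it is $O(\sqrt{\log\log T/T})$, however degenerate the critical points are. The asymptotic constant depends only on the noise level and the smaller matrix dimension. With constant weight decay, the rate is $\tilde O(T^{-2/5})$ and no boundedness condition is needed. A lower bound shows that the rates are optimal, up to logarithms, for every polynomial growth of the covering numbers.

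## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. MARS-M (Liu et al., 2025) adds the gradient correction of STORM and MARS (Cutkosky and Orabona, 2019; Yuan et al., 2025). Its main theorem assumes bounded variance and smooth sample losses, and states that
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf X_t)\|_F=O(T^{-1/3}\log T).$$
Later analyses have refined this result, but the exponent $1/3$ has remained.

The usual explanation is the lower bound of Arjevani et al. (2023). Its hard function, however, is rebuilt for each target accuracy, and is nearly flat at every level of the loss. A fixed analytic function on a compact set is nearly flat only close to finitely many levels. The standard schedule cannot profit from this, because its momentum averages only about $t^{2/3}$ samples at step $t$. This leads to the following question:

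> *Can one schedule for MARS-M keep the worst-case exponent $1/3$ and reach the statistical exponent $1/2$ on nonconvex objectives with arbitrary saddle points and local minima?*

We show that it can. Our results are as follows.

- We prove a high-probability bound, valid for all $T$ at once, under the assumptions of Liu et al. (2025). In its leading term, a covering number of near-critical values replaces the initial function gap. The analysis includes clipping and weight decay.
- For analytic or definable objectives on $\mathbb R^{m\times n}$ with a bounded initial sublevel set, the average nuclear norm of the gradient is eventually at most $c\,\sigma\sqrt{n\log\log T/T}$. Here $\sigma^2$ is the noise variance and $c$ is an absolute constant. For $C^\infty$ objectives the rate is $T^{-1/2+o(1)}$.
- If the covering numbers grow with exponent $\theta\in[0,1]$, the rate is $\tilde O(T^{-1/(2+\theta)})$, without knowledge of $\theta$. We prove that this exponent is optimal. Without smooth sample losses, no algorithm beats $T^{-1/(3+\theta)}$.

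**Notation.** Parameters are matrices in $\mathbb R^{m\times n}$ with $m\ge n$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, so $\|\cdot\|_F\le\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. The map $\operatorname{polar}$ replaces every nonzero singular value by one. The map $\operatorname{Clip}(\cdot,\tau)$ is the projection onto the Frobenius ball of radius $\tau$. The letter $c$ denotes positive absolute constants that may change between occurrences.

## 2 Related Work

**Variance-reduced Muon.** Chang et al. (2025) prove an anytime $\tilde O(T^{-1/3})$ rate with finite Newton–Schulz iterations and vanishing weight decay. Sfyraki and Wang (2025) obtain the exponent $1/3$ for the Frank–Wolfe gap under weight decay. In our setting, the fixed-horizon bound of Qian et al. (2025) has the tuned term $(n^{3/2}L\Delta\sigma/T)^{1/3}$, where $L$ is the smoothness constant and $\Delta$ the initial gap. Data-driven schedules are studied by Yuan (2026) for Muon and by Jiang et al. (2026) for Euclidean methods. None of these general nonconvex guarantees improves on the exponent $1/3$.

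**Faster rates from geometry.** The closest result we know is due to Fatkhullin et al. (2022), who show that variance reduction gives faster rates under a *global* Łojasiewicz inequality. That condition makes every critical point a global minimizer, and their method is tuned to it. Tadić (2015) gives asymptotic rates for SGD that depend on a local Łojasiewicz exponent. Kurdyka (1998) and Josz (2023) use definability to bound the length of deterministic gradient trajectories. The covering numbers we use come from the quantitative Sard theorem of Yomdin (1983).

**Techniques.** Matching the accuracy of a gradient estimate to its size is the idea behind adaptive sampling (Byrd et al., 2012). Centered clipping is due to Karimireddy et al. (2021), and Liu et al. (2023) analyze clipped variance reduction with high probability. Our initialization is the robust selection rule of Hsu and Sabato (2016). Indexing the confidence level by an intrinsic time is standard for confidence sequences (Howard et al., 2021). Our lower bound combines the gated chains of Arjevani et al. (2023) with the weakly biased sign vectors of Peng et al. (2026).

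## 3 Preliminaries

We minimize $F(\mathbf X)=\mathbb E f(\mathbf X,\xi)$, where $\mathbb E\nabla f(\mathbf X,\xi)=\nabla F(\mathbf X)$ and $\Delta=F(\mathbf X_1)-\inf F<\infty$.

### 3.1 MARS-M

MARS-M performs the updates
$$\begin{aligned}
\mathbf C_t&=\nabla f(\mathbf X_t,\xi_t)+\gamma_t\tfrac{\beta_t}{1-\beta_t}\big(\nabla f(\mathbf X_t,\xi_t)-\nabla f(\mathbf X_{t-1},\xi_t)\big),\\
\mathbf M_t&=\beta_t\mathbf M_{t-1}+(1-\beta_t)\operatorname{Clip}(\mathbf C_t,1),\\
\mathbf X_{t+1}&=\mathbf X_t-\eta_t\big(\operatorname{polar}(\mathbf M_t)+\lambda\mathbf X_t\big).
\end{aligned}\tag{1}$$
We have absorbed its shape-dependent scaling into $\eta_t$ and $\lambda$. The analysis of Liu et al. (2025) takes $\eta_t=(s+t)^{-2/3}$, $\beta_{t+1}=1-2\eta_t$ and $\lambda=0$. It uses exact polar factors, does not account for clipping, and defines $\gamma_t$ through population moments.

To allow weight decay, let
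$$\mathcal D=\{\mathbf X:\lambda\|\mathbf X\|_{\rm op}\le1\},\qquad \mathcal G(\mathbf X)=\|\nabla F(\mathbf X)\|_*+\lambda\langle\nabla F(\mathbf X),\mathbf X\rangle .$$
For $\lambda=0$, $\mathcal G$ is the nuclear norm of the gradient, which dominates the Frobenius norm. For $\lambda>0$, it is the scaled Frank–Wolfe gap $\lambda\max_{\mathbf Y\in\mathcal D}\langle\nabla F(\mathbf X),\mathbf X-\mathbf Y\rangle$.

### 3.2 Tame objectives

We call $F$ *tame* if its restriction to each closed ball is definable in an o-minimal structure on the real field. Semialgebraic and real-analytic functions are tame. For example, $F$ is tame when $f$ is jointly analytic and $\xi$ ranges over a compact set. Critical points of a tame function may be degenerate, non-isolated and suboptimal.

## 4 Method

We use the two assumptions of Liu et al. (2025).

**Assumption 4.1 (Bounded variance).** $\mathbb E\|\nabla f(\mathbf X,\xi)-\nabla F(\mathbf X)\|_F^2\le\sigma^2$ for all $\mathbf X$, where $\sigma>0$.

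**Assumption 4.2 ($L$-smoothness).** $\|\nabla f(\mathbf X,\xi)-\nabla f(\mathbf Y,\xi)\|_F\le L\|\mathbf X-\mathbf Y\|_F$ for all $\mathbf X,\mathbf Y,\xi$.

Define
$$R=\frac{\sigma}{2\sqrt nL},\qquad S=192\sqrt n\,\sigma,\qquad B=1+\frac{L\Delta}{\sigma^2}.$$
Throughout, $\mathbf X_1\in\mathcal D$ and $\lambda R\le1$. The latter can always be arranged by enlarging $L$.

### 4.1 MARS-C

**Algorithm 1 (MARS-C).** Input: $\mathbf X_1,\lambda,L,\sigma$ and a failure probability $p\in(0,1/10]$.

Draw $\lceil8\log(2/p)\rceil$ stochastic gradients at $\mathbf X_1$. Let $\mathbf M_1$ be the first that lies within Frobenius distance $4\sigma$ of more than half of them, or $\mathbf 0$ if there is none. Set $z_1=A_1=1$. For $t=1,2,\dots$:

1. Set $\mathbf U_t=\operatorname{polar}(\mathbf M_t)+\lambda\mathbf X_t$, $\;g_t=\langle\mathbf M_t,\mathbf U_t\rangle$ and $\Lambda_t=80\log(A_t/p)$.
2. Update the schedule:
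$$z_{t+1}=\max\Big\{1,\;z_t+\frac1{\Lambda_t}\Big(\frac1{z_t}-\frac{g_t}{S}\Big)\Big\},\qquad a_t=\frac1{\Lambda_tz_{t+1}^2},\qquad A_{t+1}=A_t+a_t .$$
3. Set $\eta_t=Ra_t$ if $g_t\ge S/(2z_t)$, and $\eta_t=0$ otherwise. Set $\mathbf X_{t+1}=\mathbf X_t-\eta_t\mathbf U_t$.
4. Draw a fresh $\xi_{t+1}$ and form $\mathbf C_{t+1}$ as in (1), with $\beta_{t+1}=1-4a_t$ and $\gamma_{t+1}=1$.
5. Set $\mathbf M_{t+1}=\mathbf M_t+(1-\beta_{t+1})\operatorname{Clip}(\mathbf C_{t+1}-\mathbf M_t,\,14\sigma z_{t+1})$.

Like MARS-M, each step uses one sample and two gradient evaluations. The additional state consists of two scalars.

The quantity $\rho_t=S/z_t$ follows a running average of the estimated stationarity measure $g_t$. Near a critical point it shrinks, so the steps shorten and the momentum averages more samples. When the iterate leaves a saddle point, it grows again.

### 4.2 Convergence Analysis

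For $r>0$, define the set of near-critical values
$$\mathrm{CV}(r)=\{F(\mathbf X):\mathbf X\in\mathcal D,\ \mathcal G(\mathbf X)\le r,\ F(\mathbf X)\le F(\mathbf X_1)\}\subset\mathbb R .$$
Let $\mathcal N(r)$ be the least number of closed intervals of length $Rr$ that cover it. Every objective satisfies
$$\mathcal N(r)\le1+\frac{\Delta}{Rr}.\tag{2}$$
Write $r_k=2^{2-k}S$ for integers $k\ge0$, and $\overline{\mathcal G}_T=\frac1T\sum_{t=1}^T\mathcal G(\mathbf X_t)$.

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, there is an event $\mathcal E$ of probability at least $1-p$ on which $F(\mathbf X_t)$ is nonincreasing and, for all $T\ge1$ and $\epsilon>0$,
$$\overline{\mathcal G}_T\le3\epsilon+\frac{c\Lambda_T}{T}\Big(n\sigma^2\sum_{k:\,r_k\ge\epsilon}\frac{\mathcal N(r_k)}{r_k}+\sqrt n\,\sigma B\Big).\tag{3}$$
Here $\Lambda_T=80\log(A_T/p)$, and on $\mathcal E$,
$$A_T\le\min\Big\{T,\;4B+495\sum_{k:\,2^k\le T}\mathcal N(r_k)\Big\}.\tag{4}$$

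The proof is in Appendix A. Estimating one gradient to nuclear-norm accuracy $r$ takes about $n\sigma^2/r^2$ samples. The proof shows that MARS-C pays this price, times $\Lambda_T$, only once per covering interval.

**Corollary 4.4.** On $\mathcal E$, the following hold for all $T$.

(a) For every objective,
$$\overline{\mathcal G}_T\le c\Big[\Big(\frac{n^{3/2}L\Delta\sigma\Lambda_T}{T}\Big)^{1/3}+\sigma\sqrt{\frac{n\Lambda_T}{T}}+\frac{\sqrt n\,\sigma B\Lambda_T}{T}\Big].$$

(b) If $\mathcal N(r_k)\le J2^{\theta k}$ for all $k$, where $J\ge1$ and $\theta\in[0,1]$, then
$$\overline{\mathcal G}_T\le c\sqrt n\,\sigma\Big[\Big(\frac{J\Lambda_T}{T}\Big)^{1/(2+\theta)}+\frac{B\Lambda_T}{T}\Big].$$

For a given $T$, the choice $p=1/(10T^2)$ yields both bounds for $\mathbb E\overline{\mathcal G}_T$, with $\Lambda_T$ replaced by $\log(10T)$ and with the added term $\|\nabla F(\mathbf X_1)\|_*/T^2$.

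Part (a) reduces the factor $\log T$ of Liu et al. (2025) to $(\log T)^{1/3}$. Its leading term matches that of Qian et al. (2025) up to this factor. The main gain is that (2) is far from tight for regular objectives.

**Theorem 4.5.** Under Assumptions 4.1 and 4.2, the following hold on $\mathcal E$.

(a) If $\lambda=0$, $F$ is tame and $\{F\le F(\mathbf X_1)\}$ is bounded, then $\sup_k\mathcal N(r_k)<\infty$ and
$$\limsup_{T\to\infty}\sqrt{\frac{T}{\log\log T}}\cdot\frac1T\sum_{t=1}^T\|\nabla F(\mathbf X_t)\|_*\le c\,\sigma\sqrt n .$$

(b) If $\lambda=0$, $F\in C^\infty$ and $\{F\le F(\mathbf X_1)\}$ is bounded, then $\overline{\mathcal G}_T=O(T^{-b})$ for every $b<1/2$.

(c) If $\lambda>0$ and $F$ is tame, then $\overline{\mathcal G}_T=O((\log T/T)^{2/5})$.

The proof is in Appendix B. The constant in (a) does not involve $L$, $\Delta$, the number of critical values or a Łojasiewicz exponent. The time needed to reach this regime does depend on the instance and on the run, as may the constants in (b) and (c). By Corollary 4.4(b), the quantity bounded by Liu et al. (2025) is $O(\sqrt{\log T/T})$ for MARS-C in case (a), with $p=1/(10T^2)$.

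**Remark 4.6 (Newton–Schulz).** For any positive number of Newton–Schulz steps with Muon's standard coefficients, Chang et al. (2025) prove
$$\langle\mathbf M,\mathrm{NS}(\mathbf M)\rangle\ge\tfrac23\|\mathbf M\|_F,\qquad \|\mathrm{NS}(\mathbf M)\|_F\le\tfrac54\sqrt n.$$
For $\lambda=0$ and $\mathcal G=\|\nabla F\|_F$, these imply (5) below, which is all that our proofs use about $\mathbf U_t$. The upper bounds for $\lambda=0$ therefore also hold in the Frobenius norm with $\mathrm{NS}$ in place of $\operatorname{polar}$.

For the lower bound, an algorithm may query the value and gradient of $f(\cdot,\xi)$ at any point, using either a fresh sample or an earlier one.

**Theorem 4.7.** Let $\lambda=0$, $\mathbf X_1=\mathbf 0$, $\theta\in[0,1]$ and $T\ge J\ge40$. Fix $n,L,\sigma$, and let $m$ be sufficiently large. For every randomized algorithm making $T$ queries, there is an instance satisfying Assumptions 4.1 and 4.2, $\Delta\le J\sigma^2/L$, and $\mathcal N(r_k)\le J2^{\theta k}$ for all $k$, on which the output obeys
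$$\mathbb E\|\nabla F(\widehat{\mathbf X})\|_*=\sqrt n\,\mathbb E\|\nabla F(\widehat{\mathbf X})\|_F\ge c\sqrt n\,\sigma\,(J/T)^{1/(2+\theta)} .$$
If Assumption 4.2 is weakened to $L$-smoothness of $F$, the same holds with exponent $1/(3+\theta)$.

The proof is in Appendix C. On this class, Corollary 4.4(b) is therefore optimal in $T$, $J$, $\sigma$ and $n$, up to logarithms. The second statement shows that small covering numbers alone do not give the faster rate. The sample smoothness that variance reduction exploits is also needed.

## 5 Conclusion

With a closed-loop schedule, the convergence of variance-reduced Muon is governed by the covering numbers of the near-critical values. This raises the exponent from $1/3$ to $1/2$ for tame objectives with bounded sublevel sets and preserves the worst-case exponent.

MARS-C needs upper bounds on $L$ and $\sigma$, and its worst-case bound carries a factor $(\log T)^{1/3}$ that fixed-horizon bounds in expectation avoid. We have not optimized the constants or run experiments. We do not know whether the exponent $2/5$ for tame objectives with weight decay can be improved.

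## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bolte, Daniilidis, Lewis, Shiota (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.*
- Byrd, Chin, Nocedal, Wu (2012). Sample size selection in optimization methods for machine learning. *Math. Program.*
- Chang, Liu, Zhou, Yuan (2025). On the convergence of Muon and beyond. arXiv:2509.15816, revised version.
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS.*
- Fatkhullin, Etesami, He, Kiyavash (2022). Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS.*
- Howard, Ramdas, McAuliffe, Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*
- Hsu, Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR.*
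- Jiang, Wang, Yang, Zhang, Li (2026). Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- Josz (2023). Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*
- Karimireddy, He, Jaggi (2021). Learning from history for Byzantine robust optimization. *ICML.*
- Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier.*
- Liu, Yuan, Gu (2025). MARS-M: When variance reduction meets matrices. arXiv:2510.21800.
- Liu, Zhang, Zhou (2023). Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. *COLT.*
- Peng, Tang, Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
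- Qian, Rammal, Kovalev, Richtárik (2025). Muon is provably faster with momentum variance reduction. arXiv:2512.16598.
- Sfyraki, Wang (2025). Lions and Muons: Optimization via stochastic Frank–Wolfe. arXiv:2506.04192.
- Tadić (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stoch. Process. Appl.*
- Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*
- Yuan, G. (2026). OptMuon: Closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783.
- Yuan, H., et al. (2025). MARS: Unleashing the power of variance reduction for training large models. *ICML.*

## Appendix A. Proof of Theorem 4.3

Let $\mathbf E_t=\mathbf M_t-\nabla F(\mathbf X_t)$ and $\rho_t=S/z_t$. The sequence $\Lambda_t$ is nondecreasing and at least $184$, so $a_t\le1/184$. Since $\lambda\eta_t\le1$, the iterates stay in $\mathcal D$. Also, $g_t=\|\mathbf M_t\|_*+\lambda\langle\mathbf M_t,\mathbf X_t\rangle$ differs from $\mathcal G(\mathbf X_t)$ by at most $2\|\mathbf E_t\|_*$. Therefore
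$$\|\mathbf U_t\|_F\le2\sqrt n,\qquad g_t\ge0,\qquad \mathcal G(\mathbf X_t)\le\tfrac32g_t+2\sqrt n\|\mathbf E_t\|_F .\tag{5}$$

We first record some deterministic properties of the schedule.

**Lemma A.1.** For all $t$, we have $z_t\le t$ and
$$\frac{z_{t+1}}{z_t}\le1+\frac1{\Lambda_tz_t^2}\le1+2a_t,\tag{6}$$
$$\rho_{t+1}\le\rho_t+a_t(g_t-\rho_t)\le\max\{\rho_t,g_t\}.\tag{7}$$

*Proof.* Since $g_t\ge0$, we have $z_{t+1}\le z_t+1/(\Lambda_tz_t)$. This gives $z_t\le t$ and the first inequality in (6). It also gives $z_{t+1}^2\le2z_t^2$, which is the second.

Next, $z_t-z_{t+1}\le(g_t-\rho_t)/(S\Lambda_t)$, so
$$\rho_{t+1}-\rho_t=\frac{S(z_t-z_{t+1})}{z_tz_{t+1}}\le a_t(g_t-\rho_t)\frac{z_{t+1}}{z_t}.$$
The last ratio is at most one if $g_t\ge\rho_t$, and at least one otherwise. This proves (7). ∎

The next lemma is the only probabilistic step, and it defines the event $\mathcal E$.

**Lemma A.2.** The event $\mathcal E=\{2\sqrt n\|\mathbf E_t\|_F\le\rho_t/8\text{ for all }t\}$ has probability at least $1-p$.

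*Proof.* Put $\mathbf Z_t=z_t\mathbf E_t/(12\sigma)$ and $y_t=\|\mathbf Z_t\|_F^2$. Then $\mathcal E=\{y_t\le1\text{ for all }t\}$.

*Initialization.* Each initial gradient has error at most $2\sigma$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do, except with probability $p/2$. In that case each of these accurate gradients passes the selection rule, and any gradient that passes is within $4\sigma$ of an accurate one. Thus $\|\mathbf E_1\|_F\le6\sigma$ and $y_1\le1/4$. We condition on such an initialization.

*One step.* Condition on the history before $\xi_{t+1}$ is drawn, and suppose $y_t\le1$. This history determines $\mathbf X_{t+1}$, $a=a_t$, $z=z_{t+1}$ and $\Lambda=\Lambda_t$. Write
$$\mathbf Y=\mathbf C_{t+1}-\mathbf M_t=\nabla f(\mathbf X_t,\xi_{t+1})-\mathbf M_t+\frac{\nabla f(\mathbf X_{t+1},\xi_{t+1})-\nabla f(\mathbf X_t,\xi_{t+1})}{4a}.$$
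The fraction has norm at most $2\sqrt nL\eta_t/(4a)\le\sigma/4$. Hence $\|\mathbb E\mathbf Y\|_F\le13\sigma$ and $\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|_F^2\le2\sigma^2$.

Let $\widehat{\mathbf Y}=\operatorname{Clip}(\mathbf Y,14\sigma z)$. Using $z\ge1$ and $(x-h)_+\le x^2/(4h)$, we get
$$\|\mathbb E\widehat{\mathbf Y}-\mathbb E\mathbf Y\|_F\le\mathbb E\big(\|\mathbf Y-\mathbb E\mathbf Y\|_F-\sigma z\big)_+\le\frac{\sigma}{2z}.$$
Clipping is $1$-Lipschitz, so $\widehat{\mathbf Y}$ also has variance at most $2\sigma^2$.

The momentum update gives $\mathbf E_{t+1}=(1-4a)\mathbf E_t+4a(\widehat{\mathbf Y}-\mathbb E\mathbf Y)$. Split $\mathbf Z_{t+1}=\overline{\mathbf Z}+\mathbf W$ into its conditional mean and the centered part $\mathbf W=\frac{az}{3\sigma}(\widehat{\mathbf Y}-\mathbb E\widehat{\mathbf Y})$. By (6) and $az^2=1/\Lambda$,
$$\|\overline{\mathbf Z}\|_F\le(1-2a)\sqrt{y_t}+\frac a6\le1,\qquad\|\mathbf W\|_F\le\frac{10}{\Lambda},\qquad\mathbb E\|\mathbf W\|_F^2\le\frac a{4\Lambda}.$$
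Convexity of the square gives $\|\overline{\mathbf Z}\|_F^2\le(1-2a)y_t+a/72$.

Let $\mu_t=\Lambda/30$ and $\Xi=y_{t+1}-\|\overline{\mathbf Z}\|_F^2=2\langle\overline{\mathbf Z},\mathbf W\rangle+\|\mathbf W\|_F^2$. Then $|\Xi|\le3\|\mathbf W\|_F\le1/\mu_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\mu_t\Xi}\le1+(\mu_t+9\mu_t^2)\frac a{4\Lambda}\le e^{\mu_ta/10}.$$
Combining these estimates and using convexity of the exponential,
$$\mathbb Ee^{\mu_t(y_{t+1}-1)}\le e^{\mu_t[(1-2a)(y_t-1)-2a\cdot3/4]}\le e^{\mu_t(y_t-1)}+\frac{2a_tp^2}{A_t^2},\tag{8}$$
where we used $e^{-3\mu_t/4}=p^2/A_t^2$.

*All steps.* Let $\tau$ be the first $t$ with $y_t>1$. Put $\Psi_t=e^{\mu_{t-1}(y_t-1)}$, with $\mu_0=\mu_1$, so that $\Psi_1\le p^2$. For $t<\tau$ we have $e^{\mu_t(y_t-1)}\le\Psi_t$, because $\mu_t$ is nondecreasing. Moreover,
$$\sum_ta_t/A_t^2\le2\sum_t(1/A_t-1/A_{t+1})\le2 .$$
Summing (8) up to the stopping time gives $\mathbb P(\tau\le T)\le\mathbb E\Psi_{T\wedge\tau}\le5p^2\le p/2$ for every $T$. ∎

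From here on we work on $\mathcal E$. Define the Lyapunov function $V_t=F(\mathbf X_t)+R\rho_t/2$.

**Lemma A.3.** The sequence $F(\mathbf X_t)$ is nonincreasing, and
$$V_t-V_{t+1}\ge\frac R6a_t(g_t+\rho_t),\qquad\sum_{t\ge1}a_t(g_t+\rho_t)\le3SB .\tag{9}$$

*Proof.* Suppose $g_t\ge\rho_t/2$, so that $\eta_t=Ra_t$. By (7),
$$2nL\eta_t=\sqrt n\,\sigma a_t\le\rho_{t+1}/8\le(g_t+\rho_t)/8.$$
Smoothness and (5) then give
$$F(\mathbf X_{t+1})-F(\mathbf X_t)\le-\eta_tg_t+\frac{\eta_t\rho_t}8+2nL\eta_t^2\le-\eta_t\Big(\frac78g_t-\frac14\rho_t\Big)\le0 .$$
Adding $R(\rho_{t+1}-\rho_t)/2$ and using (7) yields $V_{t+1}-V_t\le-Ra_t(\frac38g_t+\frac14\rho_t)$.

If $g_t<\rho_t/2$, the iterate does not move, and
$$V_{t+1}-V_t\le Ra_t(g_t-\rho_t)/2\le-Ra_t(g_t+\rho_t)/6.$$
Telescoping bounds the sum in (9) by $6\Delta/R+3S\le3SB$. ∎

Call step $t$ *quiet* if $g_t\le2\rho_t$, and *saturated* if $z_{t+1}=1$. Let $Q_k$ be the set of quiet steps with $2^k\le z_t<2^{k+1}$, that is, with $r_k/8<\rho_t\le r_k/4$. Let $\widehat{\mathcal N}_k$ be the least number of closed intervals of length $Rr_k$ that cover $\{F(\mathbf X_t):t\in Q_k\}$.

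**Lemma A.4.** We have $\widehat{\mathcal N}_k\le\mathcal N(r_k)$ and $\sum_{t\in Q_k}a_t\le55\,\widehat{\mathcal N}_k$.

*Proof.* For $t\in Q_k$, (5) gives $\mathcal G(\mathbf X_t)\le4\rho_t\le r_k$. Since $F(\mathbf X_t)\le F(\mathbf X_1)$, we get $F(\mathbf X_t)\in\mathrm{CV}(r_k)$, which proves the first claim.

Take any $t_1<\dots<t_q$ in $Q_k$ whose function values lie in one covering interval. By Lemma A.3 and monotonicity of $V_t$,
$$\frac{Rr_k}{48}\sum_{i<q}a_{t_i}\le V_{t_1}-V_{t_q}\le\frac98Rr_k .$$
Thus $\sum_{i\le q}a_{t_i}\le55$. Summing over the intervals proves the second claim. ∎

It remains to charge the other steps to the quiet ones.

*Proof of Theorem 4.3.* We prove (3) and (4) with $\widehat{\mathcal N}_k$ in place of $\mathcal N(r_k)$. All sums over $t$ are restricted to $t\le T$.

If step $t$ is not saturated, then $g_t=\rho_t+S\Lambda_t(z_t-z_{t+1})$. If it is saturated, then $z_t\ge z_{t+1}$ and $g_t=\Lambda_ta_tg_t$. By (9),
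$$\sum_tg_t\le\sum_t\rho_t+S\sum_t\Lambda_t(z_t-z_{t+1})+3SB\Lambda_T .$$
We have $\Lambda_{t+1}-\Lambda_t\le80a_t$ and $\Lambda_1z_1\le\Lambda_Tz_{T+1}$. Summation by parts therefore gives
$$S\sum_t\Lambda_t(z_t-z_{t+1})\le\sum_{t<T}80Sa_tz_{t+1}=\sum_{t<T}\frac{80\rho_{t+1}}{\Lambda_t}\le\frac12\sum_t\rho_t .$$

Let $\Gamma$ be the sum of $\rho_t$ over the quiet steps. The other steps have $\rho_t<g_t/2$, so $\sum_t\rho_t\le\Gamma+\frac12\sum_tg_t$. Solving these inequalities yields
$$\sum_tg_t\le6\Gamma+12SB\Lambda_T,\qquad\sum_t\rho_t\le4\Gamma+6SB\Lambda_T .$$
By (5), $T\overline{\mathcal G}_T\le10\Gamma+19SB\Lambda_T$.

For $t\in Q_k$, (6) gives $\rho_t=S^2/(z_t^2\rho_t)\le16\Lambda_TS^2a_t/r_k$. If $r_k<\epsilon$, we use $\rho_t\le\epsilon/4$ instead. By Lemma A.4,
$$\Gamma\le\frac{T\epsilon}4+880\,\Lambda_TS^2\sum_{k:\,r_k\ge\epsilon}\frac{\widehat{\mathcal N}_k}{r_k}.$$
This proves (3).

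For (4), the bound $A_T\le T$ is immediate. Consider a step that is neither quiet nor saturated. By (7),
$$z_t-z_{t+1}\ge\frac{g_t}{2S\Lambda_t}\ge\frac{\rho_{t+1}}{2S\Lambda_t}=\frac{a_tz_{t+1}}2 ,$$
so $\log(z_t/z_{t+1})\ge a_t/4$. This logarithm is nonnegative at saturated steps, and at least $-2a_t$ at quiet steps by (6). Its sum over all steps is $-\log z_{T+1}\le0$. Hence the sum of $a_t$ over steps that are neither quiet nor saturated is at most eight times its sum over quiet steps.

At saturated steps, (7) gives $g_t+\rho_t\ge S$, so their $a_t$ sum to at most $3B$ by (9). Finally, $t\in Q_k$ implies $2^k\le z_t\le T$. Lemma A.4 now gives $A_T\le1+3B+9\cdot55\sum_{2^k\le T}\widehat{\mathcal N}_k$. ∎

*Proof of Corollary 4.4.* By (2), the sum in (3) is at most $2/\epsilon+2\Delta/(R\epsilon^2)$. For (a), take $\epsilon$ to be the sum of the first two terms in its bracket. In (b), the sum is at most $(2J/r_0)(r_0/\epsilon)^{1+\theta}$, and we take $\epsilon=r_0(J\Lambda_T/T)^{1/(2+\theta)}$.

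On every run, one step changes $\nabla F$ by at most $\sigma$ in Frobenius norm. Thus $\overline{\mathcal G}_T\le2\|\nabla F(\mathbf X_1)\|_*+2\sqrt n\,\sigma T$ even outside $\mathcal E$. For $p=1/(10T^2)$ we also have $\Lambda_T\le80\log(10T^3)$. The statement in expectation follows. ∎

## Appendix B. Proof of Theorem 4.5

Let $\mathcal K$ be a compact convex semialgebraic set. For $\mathbf X\in\mathcal K$, let $s(\mathbf X)$ be the Frobenius distance from $-\nabla F(\mathbf X)$ to the normal cone of $\mathcal K$ at $\mathbf X$. We use two published results. The first is the nonsmooth Sard theorem and Kurdyka–Łojasiewicz inequality, applied to $F$ plus the indicator function of $\mathcal K$.

**Lemma B.1 (Bolte et al., 2007).** Let $F$ be $C^1$ and tame. The set $\mathcal C=\{F(\mathbf X):\mathbf X\in\mathcal K,\ s(\mathbf X)=0\}$ is finite. For each $v\in\mathcal C$, there are $h>0$ and a continuous increasing definable function $\psi$ on $[0,h)$, of class $C^1$ on $(0,h)$, such that
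$$\psi'(|F(\mathbf X)-v|)\,s(\mathbf X)\ge1\quad\text{whenever }\mathbf X\in\mathcal K\text{ and }0<|F(\mathbf X)-v|<h .$$

**Lemma B.2 (Yomdin, 1983).** Let $F$ be $C^q$ on a closed ball in $\mathbb R^D$, with $q\ge2$. There is $C<\infty$ such that the following holds for all $r,h\in(0,1]$. The values of $F$ at points where the Euclidean gradient norm is at most $r$ can be covered by $C(1+r/h)h^{-D/q}$ intervals of length $h$.

Lemma B.1 has the following consequence.

**Lemma B.3.** In the setting of Lemma B.1,
$$\sup\{\operatorname{dist}(F(\mathbf X),\mathcal C):\mathbf X\in\mathcal K,\ s(\mathbf X)\le r\}=o(r)\quad\text{as }r\to0.$$

*Proof.* The function $s$ is lower semicontinuous on a compact set, so the supremum tends to zero. By the monotonicity theorem for definable functions, $u\psi'(u)$ has a limit in $[0,\infty]$ as $u\downarrow0$. This limit is zero because $\psi'$ is integrable near zero. For small $u=\operatorname{dist}(F(\mathbf X),\mathcal C)>0$, Lemma B.1 gives $u\le u\psi'(u)\,r$. Since $\mathcal C$ is finite, the claim follows. ∎

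*Proof of Theorem 4.5.* (a) Let $\mathcal K$ be a ball containing the initial sublevel set, and note that $s\le\|\nabla F\|_F\le\mathcal G$. By Lemma B.3, for large $k$ the set $\mathrm{CV}(r_k)$ is covered by the intervals of length $Rr_k$ centered at the points of $\mathcal C$. Hence $\mathcal N(r_k)$ is bounded, and (4) gives $\Lambda_T\le(80+o(1))\log\log T$.

The sequence $V_t$ is nonincreasing and bounded below, so it converges. For $t\in Q_k$, we have $t\ge2^k$ and $|V_t-F(\mathbf X_t)|\le Rr_k$. The diameter of $\{F(\mathbf X_t):t\in Q_k\}$ therefore tends to zero as $k\to\infty$. For large $k$, this set meets at most one of the intervals, so $\widehat{\mathcal N}_k\le1$. It follows that
$$\sum_{k:\,r_k\ge\epsilon}\widehat{\mathcal N}_k/r_k\le2/\epsilon+O(1),$$
where the last term depends on the run but not on $\epsilon$. We proved (3) with $\widehat{\mathcal N}_k$, and the choice $\epsilon=\sigma\sqrt{n\log\log T/T}$ gives the result.

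(b) Lemma B.2 with $h=Rr$ gives $\mathcal N(r)=O(r^{-mn/q})$ as $r\to0$, for every $q\ge2$. Corollary 4.4(b) thus applies with every $\theta\in(0,1]$.

(c) Take $\mathcal K=\mathcal D$, and let $\mathbf X\in\mathcal D$ satisfy $\mathcal G(\mathbf X)\le r$. Let $\mathbf X^+$ be the projection of $\mathbf X-\nabla F(\mathbf X)/L$ onto $\mathcal D$. Then $L(\mathbf X-\mathbf X^+)-\nabla F(\mathbf X)$ is normal to $\mathcal D$ at $\mathbf X^+$, so
$$L\|\mathbf X-\mathbf X^+\|_F^2\le\langle\nabla F(\mathbf X),\mathbf X-\mathbf X^+\rangle\le r/\lambda .$$
Smoothness gives $s(\mathbf X^+)\le2\sqrt{Lr/\lambda}$ and $|F(\mathbf X^+)-F(\mathbf X)|\le3r/(2\lambda)$. By Lemma B.3, $\mathrm{CV}(r)$ lies within $O(\sqrt r)$ of a finite set. Hence $\mathcal N(r)=O(r^{-1/2})$, and Corollary 4.4(b) applies with $\theta=1/2$. ∎

## Appendix C. Proof of Theorem 4.7

We first construct a function of $w=(w_1,\dots,w_K)\in(\mathbb R^d)^K$, using Euclidean norms. It depends on hidden unit vectors $u_j\in\{\pm d^{-1/2}\}^d$ and on a noise level $\nu\ge1$.

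Fix a smooth nonincreasing $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth concave nondecreasing $q$ on $[0,\infty)$ with $q(r)=r$ on $[0,2]$ and $q$ constant on $[4,\infty)$. The map $\pi(x)=q(\|x\|)x/\|x\|$, with $\pi(0)=0$, is $1$-Lipschitz and is the identity on the ball of radius $2$. Its values and second derivatives are bounded independently of $d$.

Put $\chi_1=1$ and $\chi_j=\varphi(\|w_{j-1}-u_{j-1}\|)$ for $j\ge2$. Put $s_j=\sum_{l>j}\chi_l$ and $\omega_j=\chi_je^{-s_j}$. A sample is $\xi=(\zeta_1,\dots,\zeta_K)$, where $\zeta_j\in\{\pm\nu d^{-1/2}\}^d$ has mean $u_j$ and all coordinates are independent. Define
$$\Phi(w)=\sum_{j=1}^K\Big[\tfrac12\|w_j\|^2-\chi_j\big(2+\langle u_j,\pi(w_j)\rangle\big)\Big],$$
$$\phi(w,\xi)=\Phi(w)-\sum_{j=1}^K\omega_j\langle\zeta_j-u_j,\pi(w_j)\rangle .$$
Then $\mathbb E\phi(w,\xi)=\Phi(w)$.

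**Lemma C.1.** If $\|\nabla\Phi(w)\|\le1/4$, then $\|w_j-u_j\|\le1/4$ for all $j$. If $\Phi(w)\le\Phi(0)$, then
$$\Phi(w)-\inf\Phi\le10K\min\{\|\nabla\Phi(w)\|,1/4\}.$$

*Proof.* We have
$$\nabla_j\Phi=w_j-\chi_jD\pi(w_j)^\top u_j+b_j\big(2+\langle u_{j+1},\pi(w_{j+1})\rangle\big)(w_j-u_j).$$
Here $b_j\ge0$ vanishes unless $1/4<\|w_j-u_j\|<1/2$, and the last term is absent for $j=K$.

Suppose $\|\nabla\Phi\|\le1/4$. If $\|w_j\|\ge3/2$, then $b_j=0$ and $\|\nabla_j\Phi\|\ge1/2$, a contradiction. So every $\|w_j\|<3/2$, the map $\pi$ is locally the identity, and the factor following $b_j$ is positive.

Consequently, $\chi_j=1$ implies $\|w_j-u_j\|\le\|\nabla_j\Phi\|\le1/4$, which in turn implies $\chi_{j+1}=1$. Induction proves the first claim. At such a point, $\nabla\Phi=w-u$ and $\Phi=-5K/2+\frac12\|\nabla\Phi\|^2$.

Each summand of $\Phi$ is at least $\frac12\|w_j\|^2-2-\|w_j\|\ge-5/2$, and $\Phi(0)\le0$. The second claim follows. ∎

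**Lemma C.2.** There is an absolute constant $c_0\ge1$ such that $\Phi$ is $c_0$-smooth, each $\phi(\cdot,\xi)$ is $c_0\nu$-smooth, and $\|\nabla\phi-\nabla\Phi\|\le c_0\nu$.

*Proof.* The $j$th summand of $\Phi$ involves only $w_{j-1}$ and $w_j$ and has bounded Hessian. This proves the first claim.

Let primes denote derivatives along a unit direction $\dot w$. Put $e_1=0$ and $e_j=\|\dot w_{j-1}\|$ for $j\ge2$. A nonnegative function with bounded Hessian has gradient bounded by a multiple of its square root. Thus $|\chi_j'|\le c\sqrt{\chi_j}\,e_j$ and $|\chi_j''|\le ce_j^2$. By Cauchy–Schwarz, $|s_j'|\le c\sqrt{s_j}$ and $|s_j''|\le c$. Now
$$\omega_j'=(\chi_j'-\chi_js_j')e^{-s_j},\qquad\omega_j''=\big(\chi_j''-2\chi_j's_j'+\chi_j((s_j')^2-s_j'')\big)e^{-s_j}.$$
The AM–GM inequality gives
$$\omega_j+|\omega_j'|+|\omega_j''|\le c\big(e_j^2+\chi_je^{-s_j/2}\big).$$
The intervals $[s_j,s_j+\chi_j]$ do not overlap and have length at most one, so $\sum_j\chi_je^{-s_j/2}\le e^{1/2}\int_0^\infty e^{-x/2}dx$. The displayed bounds therefore sum to an absolute constant.

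Finally, $\langle\zeta_j-u_j,\pi(w_j)\rangle$ and its first two derivatives are at most $c\nu$ in absolute value. The product rule completes the proof. ∎

**Lemma C.3.** Let the $u_j$ be independent and uniform, and let $N=\lceil\nu^2/16\rceil$. If $K^2Ne^{-d/32}\le1/2$, then any algorithm making fewer than $KN$ queries to $\phi$ returns a point with $\|\nabla\Phi\|>1/4$ with probability at least $1/2$.

*Proof.* First consider a guess $x$ for $u_j$ that is based on independent randomness and on $k\le\nu^2/16$ conditionally independent copies of $\zeta_j$. The event $\|x-u_j\|\le1/2$ requires at least $3d/4$ correct signs. If the copies were uniform and independent of $u_j$, Hoeffding's inequality would bound its probability by $e^{-d/8}$. The likelihood ratio of the true law to that law has second moment $(1+\nu^{-2})^{kd}\le e^{d/16}$. By Cauchy–Schwarz,
$$\mathbb P(\|x-u_j\|\le1/2)\le e^{-d/32}.\tag{10}$$

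Treat the output as one more query, and split the queries into at most $K$ consecutive phases of length $N$. Consider a simulated run in which phase $j$ is answered using $\phi^{[j]}$, obtained from $\phi$ by setting $\chi_l\equiv0$ for all $l>j$.

In $\phi^{[j]}$ we have $\omega_j=\chi_j$, so the terms containing $u_j$ combine into $-\chi_j(2+\langle\zeta_j,\pi(w_j)\rangle)$. Thus $\phi^{[j]}$ is determined by $u_1,\dots,u_{j-1}$ and $\zeta_1,\dots,\zeta_j$. A query in phase $j$ depends on $u_j$ only through at most $N-1$ copies of $\zeta_j$, and it is independent of $u_l$ for $l>j$. This remains true when samples are reused, because no copy of $\zeta_j$ is accessed before phase $j$.

By (10) and a union bound, with probability at least $1/2$, every query $w$ in every phase $j$ satisfies $\|w_l-u_l\|>1/2$ for all $l\ge j$. On this event, $\phi=\phi^{[j]}$ near each query, so the simulated and true runs coincide. The output then has $\|w_K-u_K\|>1/2$, and Lemma C.1 applies. ∎

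*Proof of Theorem 4.7.* Take $i=0$ for the first statement and $i=1$ for the second. Set
$$\nu=\Big(\frac{2560\,T}{J}\Big)^{1/(2+i+\theta)},\qquad K=\Big\lfloor\frac{J\nu^{i+\theta}}{40}\Big\rfloor,\qquad\ell=\frac{\sigma}{\nu^iL},\qquad\epsilon_0=\frac{\sqrt n\,\sigma}{c_0\nu}.$$
Then $\nu\ge1$, $K\ge1$ and $KN\ge J\nu^{2+i+\theta}/1280=2T$. Choose $d$ as in Lemma C.3, and let $m\ge nKd$.

For $b=1,\dots,n$, let $\mathbf X^{(b)}\in\mathbb R^{Kd}$ consist of the entries of column $b$ in the $b$th group of $Kd$ rows. Put $\mathcal P\mathbf X=n^{-1/2}\sum_b\mathbf X^{(b)}$. The adjoint $\mathcal P^*v$ has $n$ orthogonal columns of norm $\|v\|/\sqrt n$. Hence $\|\mathcal P^*v\|_F=\|v\|$ and $\|\mathcal P^*v\|_*=\sqrt n\|v\|$. Define
$$f(\mathbf X,\xi)=\frac{\sigma\ell}{c_0\nu}\,\phi(\mathcal P\mathbf X/\ell,\xi).$$

By Lemma C.2, the gradient noise has norm at most $\sigma$, each sample loss is $\nu^iL$-smooth, and $F$ is $\nu^{i-1}L$-smooth. The required assumptions thus hold in both cases. Moreover,
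$$\|\nabla F(\mathbf X)\|_*=\sqrt n\|\nabla F(\mathbf X)\|_F=\epsilon_0\|\nabla\Phi(\mathcal P\mathbf X/\ell)\|.$$

The prefactor of $\phi$ equals $2R\epsilon_0\nu^{-i}$. Lemma C.1 therefore gives $\Delta\le5KR\epsilon_0\nu^{-i}\le J\sigma^2/L$. It also places $\mathrm{CV}(r)$ in an interval of length $20KR\nu^{-i}\min\{r,\epsilon_0\}$. Since $\epsilon_0/r_k\le2^k/\nu$ and $\min\{1,x\}\le x^\theta$,
$$\mathcal N(r_k)\le1+20K\nu^{-i}(2^k/\nu)^\theta\le J2^{\theta k}.$$

Each query to $f$ can be simulated by one query to $\phi$. By Lemma C.3, $\mathbb E\|\nabla F(\widehat{\mathbf X})\|_*\ge\epsilon_0/8$ on average over the hidden vectors, and hence for some fixed choice of them. Substituting $\nu$ proves both statements. ∎
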